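# THE COST OF CONVEXITY IN NEURAL NETWORK DENSITY FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal density functional is convex, and its Moreau–Yosida regularization can be approximated on compact sets by neural networks that are convex by construction. We ask how large such networks have to be. For two or more spinless electrons, and for three or more electrons with spin, we show that accuracy $\varepsilon$ on one fixed compact set of densities requires $\exp(\varepsilon^{-c})$ neurons. The bound holds for any depth, weights and convex activation functions, for the canonical and the grand-canonical functional, and for every equivalent norm used in the regularization. It extends to linear and second-order cone programs. In contrast, if the signs of the weights are left free, the canonical functional has smooth, positive and convex network approximations of size polynomial in $1/\varepsilon$. The obstruction comes from Fermi statistics: for any fixed number of bosons, linear programs of polynomial size suffice.

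## 1. Introduction

Density-functional theory (DFT) computes ground-state energies by minimizing a universal functional of the electron density plus a linear term. In Lieb's formulation [14] this functional is convex, so the minimization has no spurious local minima. One would like approximate functionals to keep this property.

The Lieb functional is discontinuous [12], but Moreau–Yosida regularization makes it continuous without loss of information [11]. Csirik, Laestadius and Oster [5] recently applied this regularization on the untruncated space $L^1(\mathbb R^3)\cap L^3(\mathbb R^3)$. They approximate the result on compact sets by convex neural networks and deduce an error estimate for the ground-state energy. Their networks are maxima of supporting hyperplanes, so convexity is guaranteed by the architecture. The number of neurons is bounded through a covering number, which is exponential in a power of the inverse accuracy.

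It is natural to expect that a deep input-convex network [1] would do much better, at least for a few electrons. The Schrödinger equation for two electrons, after all, can be solved at polynomial cost. This leads to the question studied here: *can the universal functional of a fixed number of electrons be approximated efficiently by a network that is convex by construction?* We show that it cannot, as soon as the number of electrons exceeds the number of spin states.

The known hardness of DFT is of a different kind. The result of Schuch and Verstraete [20] concerns a growing number of electrons, and excludes efficient algorithms under a complexity-theoretic assumption. Unconditional lower bounds for input-convex networks were obtained by Hertrich and Loho [9] from the theory of extended formulations [21, 7]. Hertrich and Stargalla [10] then separated input-convex from unrestricted networks for exact representation. Both works treat piecewise linear activations and support functions of combinatorial polytopes of growing dimension. Our bound is unconditional, allows arbitrary convex activations, and concerns a single physical functional at a fixed particle number.

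Its combinatorial source is the fact that large semidefinite constraints cannot be approximated by small linear programs, due to Braun, Fiorini, Pokutta and Steurer [3]; see Fawzi and Parrilo [6] for exact lifts with small semidefinite blocks. The main work is to find arbitrarily large semidefinite constraints inside the functional of two or three electrons. The densities must stay in a fixed compact set, so the Coulomb interaction cannot be scaled away. We use nearly degenerate ground states. The role of degeneracy in the geometry of lattice functionals was studied by Penz and van Leeuwen [18], and the use of thickened graphs to create multiple eigenvalues goes back to Colin de Verdière [4].

**Outline.** Section 2 fixes the functionals and the architectures. In Section 3 we state the lower bound, the construction behind it, and two polynomial upper bounds that identify its causes. Section 4 contains the proofs.

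## 2. Preliminary notions

### 2.1. Universal density functionals

We consider electrons with $q\in\{1,2\}$ spin states; the setting of [5] is $q=1$. The Hamiltonian is
$$H_n^v=-\sum_{j=1}^n\Delta_{x_j}+W+\sum_{j=1}^n v(x_j),\qquad W=\sum_{i<j}\frac1{|x_i-x_j|},$$
acting on antisymmetric wavefunctions, with ground-state energy $E_n(v)$. Densities are summed over spin. On $X=L^1(\mathbb R^3)\cap L^3(\mathbb R^3)$ the canonical and grand-canonical functionals are
$$F_{\rm L}(\rho)=\inf_{\rho_\Gamma=\rho}\operatorname{Tr}H_N^0\Gamma,\qquad F_{\rm GC}(\rho)=\inf_{\rho_\Gamma=\rho}\sum_{n\ge1}\operatorname{Tr}H_n^0\Gamma_n .$$
The infima run over $N$-electron mixed states and over mixtures $(\Gamma_n)_{n\geq 0}$ of all particle numbers, respectively [14, 13]. Both functionals are convex, and $0\le F_{\rm GC}\le F_{\rm L}\le+\infty$. We write $F_{\rm B}$ for the analogue of $F_{\rm L}$ for $N$ spinless bosons.

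We approximate on the set
$$K=K_{N,M}=\Big\{\rho\ge0:\ \int\rho=N,\ \operatorname{supp}\rho\subset\Lambda,\ \operatorname{Lip}\sqrt\rho\le M\Big\},\qquad \Lambda=[-M,M]^3 .$$
It is convex and compact in $X$. By [14, Theorem 1.2] and Hardy's inequality, $F_{\rm L}$ is bounded on $K$.

### 2.2. Regularization

Fix any equivalent norm $\|\cdot\|$ on $X$, with dual norm $\|\cdot\|_*$, and put
$$F^\varepsilon(\rho)=\inf_{\rho'\in X}\Big[F(\rho')+\frac1{2\varepsilon}\|\rho-\rho'\|^2\Big].$$
By Young's inequality,
$$F^\varepsilon(\rho)+\langle v,\rho\rangle\ge\inf_{\rho'}\big[F(\rho')+\langle v,\rho'\rangle\big]-\frac\varepsilon2\|v\|_*^2. \tag{1}$$
We call $G$ an *$\varepsilon$-approximation* of $F$ if
$$F^\varepsilon-\varepsilon\le G\le F+\varepsilon\quad\text{on }K. \tag{2}$$
This includes every $G$ that is uniformly within $\varepsilon$ of some $F^{\varepsilon'}$ with $\varepsilon'\le\varepsilon$. It is also all that an energy estimate like [5, Theorem 3.7] requires. Indeed, if $F=F_{\rm L}$ and $v$ has a ground-state density in $K$, then (1) and (2) give
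$$\Big|E_N(v)-\inf_{\rho\in K}\big[G(\rho)+\langle v,\rho\rangle\big]\Big|\le\frac\varepsilon2\|v\|_*^2+\varepsilon .$$

### 2.3. Networks and convex programs

A *network with $s$ neurons* computes
$$z_j=\sigma_j\Big(l_j(\rho)+\sum_{i<j}w_{ji}z_i\Big)\quad(1\le j\le s),\qquad G(\rho)=l_0(\rho)+\sum_jw_{0j}z_j,$$
where the $l_j$ are continuous affine functionals on $X$. It is *input-convex* if all $\sigma_j$ are convex and nondecreasing and all $w_{ji}\ge0$. Since $\max\{z,l\}=l+\operatorname{ReLU}(z-l)$, a maximum of $s+1$ affine functionals is such a network.

More generally, a *convex program with $s$ blocks of dimension $d$* is a functional
$$G(\rho)=\inf\{L_0(\rho,z):\ L_j(\rho,z)\in C_j,\ 1\le j\le s\}. \tag{3}$$
Here $z$ is a finite-dimensional variable, the $L_j$ are affine, and the $C_j\subset\mathbb R^d$ are arbitrary convex sets. An input-convex network has this form with $d=2$, as one sees by relaxing $z_j=\sigma_j(\cdots)$ to $z_j\ge\sigma_j(\cdots)$. Linear programs have $d=1$. Second-order cone programs, proposed as a richer architecture in [16], split into blocks with $d=3$.

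Throughout, $c$ and $C$ denote positive constants that depend only on $N$, $q$, $M$ and the norm.

## 3. Main results

### 3.1. A lower bound for convex architectures

**Theorem 3.1.** *Let $N>q$, let $F=F_{\rm L}$ or $F=F_{\rm GC}$, and fix $M$ sufficiently large in terms of $N$. For all sufficiently small $\varepsilon$, every convex program with $s$ blocks of dimension $d$ that is an $\varepsilon$-approximation of $F$ satisfies*
$$d\log(2s)\ge\varepsilon^{-c}.$$
*The least number $s(\varepsilon)$ of neurons in an input-convex $\varepsilon$-approximation of $F$ satisfies*
$$\exp(\varepsilon^{-c})\le s(\varepsilon)\le\exp(\varepsilon^{-C}).$$

The upper bound is attained by the hyperplane construction of [5]. Among input-convex networks, that construction is therefore optimal up to the value of the exponent.

*Remark 1.* We have not optimized $c$. The regularization parameter tends to zero together with the tolerance, as it must for the error bound on the energy to tend to zero. The hard densities are small perturbations of one fixed density along thin tubes, and we make no claim about smaller sets consisting only of molecular densities.

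### 3.2. Large matrices with few electrons

Theorem 3.1 rests on the next result. It says that the excess energies of a fixed number of electrons in local potentials reproduce the pairing $(a\cdot b)^2$ of rank-one positive matrices of any order $m$, with only polynomial losses. Let $\Sigma_m$ be the set of unit vectors in $\mathbb R^m$ whose coordinates sum to zero.

**Theorem 3.2.** *Let $N>q$. There are $M_0$, $E_0<0$ and $\rho_0\in K_{N,M_0}$ with the following property. For every sufficiently large $m$ there are a number $\kappa\in[m^{-C},1]$ and real antisymmetric $N$-electron functions $\Psi_1,\dots,\Psi_m$. These functions are $m^C$-Lipschitz, they are supported in $[-M_0,M_0]^{3N}$, and at most four of them are nonzero at any configuration of positions and spins. For every $a\in\Sigma_m$ and $\delta\in(0,1)$ there is a potential $v$ with $\|v\|_\infty\le(m/\delta)^C$ such that:*

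*(i) $H_n^v\ge E_0$ for every particle number $n$.*

*(ii) $F_{\rm L}(\rho_0)+\langle v,\rho_0\rangle\le E_0+\delta$.*

*(iii) For every $b\in\Sigma_m$, the function $\Psi_b=\sum_ib_i\Psi_i$ satisfies $\|\Psi_b\|_2^2=1+O(m^{-3})$ and*
$$\langle\Psi_b,(H_N^v-E_0)\Psi_b\rangle=\kappa\big((a\cdot b)^2+O(m^{-3})\big).$$

*The constants depend only on $N$ and $q$.*

The states $\Psi_b$ have large kinetic energy. Property (ii) allows us to mix them, with a small weight, into the fixed density $\rho_0$ and so remain in $K$.

### 3.3. Polynomial upper bounds

Both the architecture and the statistics are needed for Theorem 3.1. First, convexity of the approximating *function* is cheap.

**Theorem 3.3.** *Fix $N$, $M$ and a non-affine activation $\sigma\in C^\infty(\mathbb R)$. For small $\varepsilon$ there is a network with activation $\sigma$ and at most $\varepsilon^{-C}$ neurons that is an $\varepsilon$-approximation of $F_{\rm L}$, is smooth on $X$, and is positive and convex on $K$.*

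For the softplus activation, Theorems 3.1 and 3.3 both apply. Requiring $w_{ji}\ge0$ then raises the size from $\varepsilon^{-C}$ to at least $\exp(\varepsilon^{-c})$. Second, the lower bound fails without spatial antisymmetry.

**Theorem 3.4.** *Fix $N$ and $M$. Let $F=F_{\rm B}$, or let $F=F_{\rm L}$ and $N\le q$. For small $\varepsilon$ there is a linear program with at most $\varepsilon^{-C}$ constraints that is an $\varepsilon$-approximation of $F$. For $N=1$ it can be taken to be an input-convex ReLU network.*

Thus, for large $M$, the functional $F_{\rm L}$ has polynomial-size approximations with blocks of bounded dimension if and only if $N\le q$.

*Remark 2.* The exponents in these two theorems depend on $N$. Theorem 3.3 counts neurons and does not bound the weights. We prove it only for the canonical functional.

## 4. Proofs

We fix the probability density $g(x)=\mathrm{const}\cdot(1-|x|^2)_+^4$ on $\mathbb R^3$ and put $g_w(x)=w^{-3}g(x/w)$. Note that $|\nabla g|\le Cg^{3/4}$.

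### 4.1. Proof of Theorem 3.1

Let $I,J$ range over the $\ell$-element subsets of $\{1,\dots,4\ell-1\}$, and let $\mathbb E_j$ denote the average over pairs with $|I\cap J|=j$. We use Razborov's lemma [19] in the form [3, Lemma 4]: for large $\ell$, every matrix $T(I,J)=f_1(I)f_2(J)$ with $f_1,f_2\ge0$ satisfies
$$\tfrac12\mathbb E_0T-\mathbb E_1T\le2^{-c\ell}\max T. \tag{4}$$
The next lemma adds a covering argument to the factorization method of [21, 3].

**Lemma 4.1.** *Let $Z=\{z:L_j(z)\in C_j,\ j\le s\}$, with $L_j$ affine and $C_j\subset\mathbb R^d$ convex. Suppose there are points $z_J\in Z$ and affine functions $\varphi_I$, nonnegative on $Z$, such that*
$$\big|\varphi_I(z_J)-(1-|I\cap J|)^2\big|\le\tfrac1{10}\quad\text{for all }I,J.$$
*Then $d\log(2s\ell)\ge c\ell$ for large $\ell$.*

*Proof.* Replace $C_j$ by the convex hull of the points $L_j(z_J)$. This shrinks $Z$ to a polyhedron that still contains every $z_J$. By Farkas' lemma, $\varphi_I=c_I+\sum_j\lambda_{I,j}\circ L_j$, where $c_I\ge0$ and $\lambda_{I,j}$ is affine on $\mathbb R^d$ and nonnegative on $C_j$. Hence $(\varphi_I(z_J))$ is a sum of $s+1$ matrices of rank at most $d+1$ with entries in $[0,\ell^2]$.

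By the volume bound for nets, the rows of each summand fall into at most $(30(s+1)\ell^2)^{d+1}$ classes, each within $1/(10(s+1))$ of a representative row in the maximum norm. Replace every row by its representative. Each class then becomes a nonnegative rank-one matrix, and the total is within $1/5$ of $(1-|I\cap J|)^2$. Summing (4) gives
$$\tfrac12\cdot\tfrac45-\tfrac15\le(s+1)\big(30(s+1)\ell^2\big)^{d+1}\ell^2\,2^{-c\ell}.\qquad\square$$

*Proof of Theorem 3.1.* Let $M\ge M_0+1$ and apply Theorem 3.2 with $m=8\ell$. For a real symmetric $m\times m$ matrix $Y$ put
$$\tilde\rho_Y(x)=N\sum_{\rm spins}\int\sum_{i,j}Y_{ij}\,(\Psi_i\Psi_j)(x,x_2,\dots,x_N)\,dx_2\cdots dx_N .$$
Let $\mathcal Y$ be the set of $Y$ such that $|Y_{ij}|\le2$, $\int\tilde\rho_Y=N$, and all $4\times4$ principal submatrices are positive semidefinite.

Almost everywhere, the vector $(\Psi_i)_i$ and its derivatives are supported on a common set of at most four indices. For $Y\in\mathcal Y$ this gives $\tilde\rho_Y\ge0$ and, by Cauchy–Schwarz, $|\nabla\tilde\rho_Y|^2\le m^C\tilde\rho_Y$. Hence there is $t=m^{-C}$ such that
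$$\rho_Y:=(1-t)\rho_0+t\tilde\rho_Y\in K\qquad\text{for all }Y\in\mathcal Y.$$

Let $G$ be an $\varepsilon$-approximation of the form (3). The set
$$Z=\{(Y,z,\tau):\ Y\in\mathcal Y,\ L_j(\rho_Y,z)\in C_j\ (j\le s),\ \tau\ge L_0(\rho_Y,z)\}$$
is described by at most $s+m^4$ blocks of dimension $\max\{d,10\}$. Define vectors in $\Sigma_m$ by
$$a_I=\frac{(1,-\mathbf 1_I,-1,\mathbf 1_I)}{\sqrt{2\ell+2}},\qquad b_J=\frac{(1,\mathbf 1_J,-1,-\mathbf 1_J)}{\sqrt{2\ell+2}},\qquad\text{so that}\quad a_I\cdot b_J=\frac{1-|I\cap J|}{\ell+1}.$$
Let $v_I$ be the potential for $a_I$ and $\delta=t\kappa m^{-3}$, and set
$$\varphi_I(Y,z,\tau)=\frac{(\ell+1)^2}{t\kappa}\Big(\tau+\langle v_I,\rho_Y\rangle-E_0+\varepsilon+\frac\varepsilon2\|v_I\|_*^2\Big).$$
By (i), $F+\langle v_I,\cdot\rangle\ge E_0$ on $X$ for both choices of $F$. On $Z$ we have $\tau\ge G(\rho_Y)\ge F^\varepsilon(\rho_Y)-\varepsilon$, so $\varphi_I\ge0$ there by (1).

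Next put $\Phi_J=\Psi_{b_J}/\|\Psi_{b_J}\|_2$, $Y_J=b_Jb_J^{\mathsf T}/\|\Psi_{b_J}\|_2^2\in\mathcal Y$, and
$$\tau_J=(1-t)F_{\rm L}(\rho_0)+t\langle\Phi_J,H_N^0\Phi_J\rangle+2\varepsilon .$$
Convexity gives $G(\rho_{Y_J})\le F_{\rm L}(\rho_{Y_J})+\varepsilon<\tau_J$. So $(Y_J,\tau_J)$ can be completed to a point $z_J\in Z$. By (i)–(iii),
$$\varphi_I(z_J)=(1-|I\cap J|)^2+O(m^{-1})+O(m^C\varepsilon).$$
We may therefore apply Lemma 4.1 with $m$ of the order of a small power of $1/\varepsilon$. It yields $d\log(2s)\ge cm/\log m$, which proves the lower bounds.

For the upper bound we follow [5]. On bounded sets, $F^\varepsilon$ is convex with values in $[0,C/\varepsilon]$, so it is $C/\varepsilon$-Lipschitz near $K$. As a bounded set of Lipschitz functions on a cube, $K$ has a $c\varepsilon^2$-net of at most $\exp(C\varepsilon^{-6})$ points. The maximum of supporting hyperplanes at these points lies between $F^\varepsilon-\varepsilon$ and $F^\varepsilon$ on $K$. $\square$

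### 4.2. Proof of Theorem 3.2

Put $k=q+1\in\{2,3\}$. The potential will have two kinds of low-energy states. In the first, $N$ electrons sit in fixed balls, which gives $\rho_0$. In the second, $N-k$ electrons are at rest and $k$ electrons tunnel among $k+1$ clusters of small wells. Coulomb repulsion makes every other arrangement more expensive.

**Step 1. Classical charges.**

**Lemma 4.2.** *For $N\ge k$ there are disjoint finite sets $R,P,S\subset\mathbb R^3$ and real numbers $u_p$ with the following properties. We have $|R|=N$ and $|S|=N-k$. The set $P=\{P_0,\dots,P_k\}$ is a regular simplex whose edges have length one and avoid $R\cup S$. The function*
$$\mathcal E(A)=\sum_{p\in A}u_p+\sum_{\{p,p'\}\subset A}\frac1{|p-p'|},\qquad A\subset R\cup P\cup S,$$
*attains its minimum $E_0<0$ exactly at $R$ and at the sets $A_\nu=S\cup P\setminus\{P_\nu\}$.*

*Proof.* For $N=k=2$, let $R$ consist of the two points on the axis of the triangle at height $\pm\frac12$, and let all $u_p=-\frac32$. Distances within $P$ and within $R$ equal one, and all others are smaller. A set of $j$ points has energy at least $-\frac32j+\binom j2$, and the claim follows with $E_0=-2$.

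For $N=k=3$, centre the tetrahedron at the origin, take $R=\{-P_1,-P_2,-P_3\}$, and let all $u_p=-\frac52$. A triple within $P$ or $R$ has Coulomb energy $3$. Any other triple has at least $1+\sqrt2+\sqrt{2/3}>3$. Averaging over triples, a set of $j\ge4$ points has $\mathcal E\ge-\frac52j+\binom j2\ge-4$. Sets of at most two points have $\mathcal E\ge-5+\sqrt{2/3}$. The claim follows with $E_0=-\frac92$.

To pass from $N$ to $N+1$, write $\Phi_A(x)=\sum_{p\in A}|x-p|^{-1}$. Fix $p_0\in R$, and fix $x$ so close to $p_0$ that the derivative of $\Phi_R$ at $x$ towards $p_0$ exceeds that of every $\Phi_{A_\nu}$. Let $x'$ be obtained by moving $x$ a small distance $t$ away from $p_0$. Then $\Delta_A=\Phi_A(x')-\Phi_A(x)$ is $O(t)$ for all $A$, and we can choose $\Delta_*$ with $\Delta_R<\Delta_*<\min_\nu\Delta_{A_\nu}$.

Subtract $|p-x|^{-1}$ from every old $u_p$, add $\Delta_*-\Delta_R$ to $u_{p_0}$, and put $u_x=-t^{-1/2}$ and $u_{x'}=u_x-\Delta_*$. For small $t$, a minimizer consists of exactly one of $x,x'$ together with an old minimizer. Relative to $E_0+u_x$, the sets $A_\nu\cup\{x\}$ and $R\cup\{x'\}$ have energy zero. The sets $A_\nu\cup\{x'\}$ and $R\cup\{x\}$ have energies $\Delta_{A_\nu}-\Delta_*>0$ and $\Delta_*-\Delta_R>0$. We add $x$ to $S$ and $x'$ to $R$. $\square$

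Since the $A_\nu$ have equal energies, $u_*=u_{P_\nu}+\Phi_S(P_\nu)$ does not depend on $\nu$, and $E_0=\mathcal E(S)+ku_*+\binom k2$.

**Step 2. A graph and a quadratic form.** Put
$$h=m^{-9},\qquad\eta=h^2,\qquad r=h^4,\qquad w=h^7 .$$
Choose unit vectors $d_\nu$ such that, for distinct indices, the triples $(P_{\nu'}-P_\nu,d_\nu,d_{\nu'})$ and $(P_{\nu'}-P_\nu,P_{\nu''}-P_\nu,d_\nu)$ are linearly independent. A generic choice will do. The *cluster* $V_\nu$ consists of the vertices $P_\nu+(ri/m)d_\nu$ with $1\le i\le m$. Join any two vertices of different clusters by a segment $e$, parametrized affinely as $e(\tau)$, $\tau\in[0,1]$. Call the resulting graph $\mathcal G$.

Expanding the difference of two points in the above triples gives the following separation. Edges without a common vertex are at distance at least $cr/m$. If $e\ne e'$ share a vertex $s$, then
$$\operatorname{dist}(x,e')\ge c(r/m)|x-s|\qquad(x\in e). \tag{5}$$

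Let $U\ge2$ be a constant, fixed in Step 3. For $j=0,1$ define
$$D_j(\phi)=\int_0^1|\phi'|^2+\Big(U+\frac j\tau+\frac{k-1-j}{\sqrt{1-\tau+\tau^2}}\Big)\phi^2\,d\tau .$$
Let $\phi_j$ minimize $D_j$ subject to $\phi(0)=0$ and $\phi(1)=1$. It is nonnegative, convex and Lipschitz, and $\phi_j(\tau)\le\tau$. Put
$$\alpha=\phi_0'(1),\quad\beta=\phi_0'(0)>0,\quad\gamma=D_1(\phi_1),\quad\lambda=\int_0^1\phi_0(\tau)\phi_0(1-\tau)\,d\tau>0 .$$
The minimizer of $D_0$ with boundary values $x,y$ is $\phi_*=x\phi_0(1-\cdot)+y\phi_0$, and
$$D_0(\phi_*)=\alpha(x^2+y^2)-2\beta xy,\qquad\|\phi_*\|_2^2=\|\phi_0\|_2^2(x^2+y^2)+2\lambda xy. \tag{6}$$
If $\phi_*$ minimizes $D_j$ with the boundary values of $\phi$, then $D_j(\phi)\ge D_j(\phi_*)+\|\phi-\phi_*\|_2^2$. Hence, for $|\theta|\le\frac12$,
$$D_j(\phi)+\theta\|\phi\|_2^2\ge D_j(\phi_*)+(\theta-2\theta^2)\|\phi_*\|_2^2. \tag{7}$$

Let $B$ be the orthogonal projection of $\mathbb R^m$ onto the complement of $a$ and $(1,\dots,1)$. Put $\theta_e=-hB_{ij}$ if $e$ joins the $i$th vertex of $V_1$ to the $j$th vertex of $V_2$, and $\theta_e=0$ for all other edges. Define $\hat u=U+k-1+\theta_e$ in the interior of $e$. At a vertex $s$ define
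$$\hat u(s)=\frac1k\Big(\eta m\big[(k-1)\beta-k\alpha-k(k-1)\gamma\big]+2\lambda\eta h+m^6h^4\Big)-\lambda\eta h\,\mathbf 1_{V_1\cup V_2}(s),$$
so that $\hat u(s)=O(m\eta)$.

Call a tuple $\mathbf s=(s_1,\dots,s_k)$ of vertices *admissible* if its entries lie in distinct clusters. A *line* $L\subset\mathcal G^k$ is obtained by fixing $k-1$ particles at vertices of distinct clusters and letting the remaining one run along an edge $e$. We require the number $j$ of endpoints of $e$ in the clusters of the fixed particles to be $0$ or $1$, and call $j$ the *type* of $L$. In type $1$ we orient $e$ so that $e(0)$ is that endpoint.

Let $f$ be a real function on admissible tuples, extended by zero to the other vertex tuples, with Euclidean norm $|f|$. On a line of type $j$ let $f_L$ minimize $D_j$ with the boundary values given by $f$. Define
$$Q(f)=\sum_{\mathbf s}\sum_i\hat u(s_i)f(\mathbf s)^2+\eta\sum_L\big(D_j(f_L)+\theta_e\|f_L\|_2^2\big).$$
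For $b\in\mathbb R^m$, let $\xi_b$ equal $b_i$ at the $i$th vertices of $V_1$ and $V_2$, and zero at all other vertices. On admissible tuples put
$$f_b(\mathbf s)=c_m\big(\xi_b(s_1)-\xi_b(s_2)\big),\qquad c_m=(4\,k!\,m^{k-1})^{-1/2}.$$

**Lemma 4.3.** *If $f$ is antisymmetric in some pair of its variables, then $Q(f)\ge m^6h^4|f|^2$. For $b\in\Sigma_m$ we have $|f_b|=1$ and*
$$Q(f_b)=\kappa(a\cdot b)^2+m^6h^4,\qquad\kappa=\lambda h^3/k .$$

*Proof.* Let $(\mathsf Tf)(\mathbf s)$ be the sum of $f$ over all tuples obtained by moving one particle to a vertex of the empty cluster. Let $o$ range over the choices of one particle together with positions of the others in distinct clusters outside $V_1\cup V_2$. Let $f^o_1,f^o_2\in\mathbb R^m$ list the values of $f$ as the chosen particle runs through $V_1$ and $V_2$.

Each admissible tuple is an endpoint of $km$ lines of type $0$ and of $k(k-1)m$ lines of type $1$. All squared terms multiplied by $\theta_e$ cancel, because the rows and columns of $B$ sum to zero. So (6) gives
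$$Q(f)=\eta\beta\langle f,((k-1)m-\mathsf T)f\rangle+\lambda\eta h\sum_o\big(|f_1^o|^2+|f_2^o|^2-2f_1^o\cdot Bf_2^o\big)+m^6h^4|f|^2 .$$
The second term is nonnegative since $\|B\|\le1$.

For the first term, call a choice of one vertex from each cluster a *clique*. Every admissible tuple lies in $m$ cliques, and every move lies in exactly one. The tuples and moves in a clique form the Cayley graph of the symmetric group $\mathfrak S_{k+1}$ generated by the transpositions $(i,k+1)$. This graph is connected and $k$-regular, and its eigenvalues are integers [8]; for $k=2$ it is a hexagon. Antisymmetry makes $f$ sum to zero on each clique. Thus only eigenvalues at most $k-1$ contribute, and $\langle f,\mathsf Tf\rangle\le(k-1)m|f|^2$.

For $f_b$, moving the first and the second particle to a vertex $s_0$ contributes
$$c_m\big(\xi_b(s_0)-\xi_b(s_2)\big)+c_m\big(\xi_b(s_1)-\xi_b(s_0)\big)=f_b(\mathbf s).$$
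Moving any other particle also contributes $f_b(\mathbf s)$. So $\mathsf Tf_b=(k-1)mf_b$. Since $\xi_b$ sums to zero on each cluster, $|f_b|^2=2c_m^2\sum_{\mathbf s}\xi_b(s_1)^2=1$. Finally, $f_1^o=f_2^o=\pm c_mb$ for $2(k-1)!\,m^{k-1}$ choices of $o$, and both vanish for the others. As $1-b\cdot Bb=(a\cdot b)^2$, the formula follows. $\square$

**Step 3. The potential.** Let $\varphi$ be the normalized Dirichlet ground state of the ball of radius $r_0$ about the origin, extended by zero. Here $r_0$ is a small constant. On $\mathcal G$ put $u=u_*-\Phi_S+\hat u$, and fix $U$ so that $u\ge1$ inside the edges. We introduce the following *pieces*, each with a weight on $\mathbb R^3$ and a level.

| piece | weight | level |
|---|---|---|
| $p\in R$ | $\varphi(x-p)^2$ | $u_p$ |
| $p\in S$ | $g_w(x-p)$ | $u_p$ |
| vertex $s$ | $g_w(x-s)$ | $u(s)$ |
| edge point $e(\tau)$ | $\eta\,g_w(x-e(\tau))\,d\tau$ | $u(e(\tau))$ |
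| background | the constant $\zeta\in(0,1)$ | $1$ |

Let $\Psi_R$ be the normalized Dirichlet ground state of $-\Delta+W$ on $\prod_{p\in R}B(p,r_0)$. Its eigenvalue, plus $\sum_{p\in R}u_p-N\pi^2/r_0^2$, equals $E_0+O(r_0)$. Change the level of one piece in $R$ by $O(r_0)$ so that this number is exactly $E_0$.

The function $\Psi_R$ and its Laplacian are bounded, and the domain is convex. A barrier argument and interior gradient estimates therefore show that $\Psi_R$ is Lipschitz. Its density $\rho_0$ belongs to $K_{N,M_0}$ for a suitable $M_0$, and $\rho_0\le C\sum_{p\in R}\varphi(\cdot-p)^2$.

Let $\mu$ be the sum of all weights except the background, and let $\omega$ be the same sum with each weight multiplied by its level. Define
$$v=\frac{\Delta\sqrt{\mu+\zeta}}{\sqrt{\mu+\zeta}}+\frac{\omega+\zeta}{\mu+\zeta}.$$
Since $\|\mu\|_{C^{1,1}}\le m^C$, we have $\|v\|_\infty\le m^C\zeta^{-2}$. Write a real function of $n$ positions as $\Psi=\psi\prod_i\sqrt{\mu(x_i)+\zeta}$. Integration by parts gives
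$$\langle\Psi,(H_n^v-E_0)\Psi\rangle=\sum\int\big(|\nabla\psi|^2+\mathcal V\psi^2\big)\prod_i\mathrm{weight}_i(x_i)\,dx,\qquad\mathcal V=\sum_i\mathrm{level}_i+W-E_0. \tag{8}$$
The outer sum runs over all assignments of a piece to each particle, and includes the integrals along edges.

Suppose each piece in $S$ carries one particle, and $k$ further particles are assigned to points $y_1,\dots,y_k\in\mathcal G$. Their actual positions satisfy $|x_i-y_i|<w$, and
$$\mathcal V=\sum_{i\le k}\hat u(y_i)+\sum_{i<j\le k}\Big(\frac1{|x_i-x_j|}-1\Big)+O(w). \tag{9}$$

**Step 4. Proof of (i).** It suffices to treat one spin component of a real, smooth, compactly supported wavefunction. Regard the vertices of $V_\nu$ as belonging to the site $P_\nu$.

Consider a term of (8). Let $A\subset R\cup P\cup S$ be the set of occupied sites, and select one particle at each. The selected particles have energy at least $\mathcal E(A)-Cr_0$. A further particle at an occupied site adds at least $1/(2r_0)-C$. A particle on an edge or in the background adds at least $1$. We fix $r_0$ small and then take $m$ large. By Lemma 4.2, $\mathcal V\ge0$ unless $A$ is $R$ or some $A_\nu$ and there are no further particles. The exceptional terms with $A=R$ are nonnegative by the choice of level in Step 3.

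It remains to compensate the exceptional terms with $A=A_\nu$. Fix the particles in $S$ and their positions, and drop their kinetic energy. For the other $k$ particles keep only the terms belonging to vertex tuples and lines. All discarded terms are nonnegative. Put
$$\bar\psi(y_1,\dots,y_k)=\int\psi(x)\prod_{i\le k}g_w(x_i-y_i)\,dx_1\cdots dx_k,$$
and let $f$ be the restriction of $\bar\psi$ to admissible tuples. Since $k>q$, two of these particles have the same spin. So $f$ is antisymmetric in a pair of variables.

*Vertex tuples.* The function $-\log g$ is uniformly convex, so $g_w^{\otimes k}$ satisfies a Poincaré inequality with gap $cw^{-2}$ [2]. Here $\mathcal V\ge-C$, so the term of $\mathbf s$ is at least $(\inf\mathcal V)\,\bar\psi(\mathbf s)^2$. By (9), it is at least $(\sum_i\hat u(s_i)-Cr)f(\mathbf s)^2$ if $\mathbf s$ is admissible. Otherwise it is at least $cr^{-1}\bar\psi(\mathbf s)^2$.

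*Lines of type $0$.* Let $\phi$ be the restriction of $\bar\psi$ to the line. The edge has length $1+O(r)$. The moving particle is at distance $\sqrt{1-\tau+\tau^2}+O(r)$ from each fixed one. By (9) and Jensen's inequality, the term is at least
$$\eta(1-Cm\eta)\big(D_0(\phi)+\theta_e\|\phi\|_2^2\big).$$

*Lines of type $1$.* One of the distances is now at most $\tau+r'$, with $r'=Cr$. Apply Jensen's inequality as before. Then extend $\phi$ linearly to $[-r',1]$ with $\phi(-r')=0$, at a cost of at most $Cr^{-1}\phi(0)^2$. Rescaling this interval to $[0,1]$ gives a function $\tilde\phi$ with $\tilde\phi(0)=0$ and $\tilde\phi(1)=\phi(1)$. The term is at least
$$\eta(1-Cm\eta)\big(D_1(\tilde\phi)+\theta_e\|\tilde\phi\|_2^2\big)-C\eta r^{-1}\phi(0)^2 .$$
Here $\phi(0)$ is the value of $\bar\psi$ at a non-admissible tuple. Such a tuple lies on at most $Cm$ lines, so its own term absorbs these losses.

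There are $O(m^4)$ lines. Applying (7) to each and summing, we obtain the lower bound $Q(f)-Cm^5h^4|f|^2$. This is nonnegative for large $m$ by Lemma 4.3, which proves (i).

**Step 5. Proof of (ii) and (iii).** We first remove the background. Let $\Psi$ be $m^C$-Lipschitz with $\rho_\Psi\le m^C\mu$. With $\Xi_\zeta=\nabla\log\sqrt{\mu+\zeta}$, the right side of (8) equals
$$\mathcal Q_\zeta(\Psi)=\sum_i\|(\nabla_i-\Xi_\zeta(x_i))\Psi\|_2^2+\Big\langle\frac{\omega+\zeta}{\mu+\zeta},\rho_\Psi\Big\rangle+\langle\Psi,(W-E_0)\Psi\rangle ,$$
which also makes sense for $\zeta=0$. We have
$$\int\mu\,|\Xi_\zeta-\Xi_0|^2=\int|\nabla\sqrt\mu|^2\frac{\zeta^2}{(\mu+\zeta)^2}\le m^C\sqrt\zeta .$$
In the balls this holds because $\varphi$ is comparable to the distance to the boundary. Elsewhere it holds because $|\nabla\mu|\le m^C\mu^{3/4}$, by Hölder's inequality. The second term of $\mathcal Q_\zeta$ differs from its value at $\zeta=0$ by at most $m^C\zeta$. Therefore
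$$|\mathcal Q_\zeta(\Psi)-\mathcal Q_0(\Psi)|\le m^C\zeta^{1/4}. \tag{10}$$
Take $\zeta=(\delta/m)^C$ so that the right side is at most $\delta h^4$. Since $\mathcal Q_0(\Psi_R)=0$, the antisymmetrization of $\Psi_R$ proves (ii).

For (iii), extend $f_b$ by $(f_b)_L$ along each line and by zero to the rest of the one-dimensional skeleton of $\mathcal G^k$. Let $\Pi_j$ denote linear interpolation along edges in the $j$th variable. Then
$$\bar f_b=\sum_{i=1}^k\Big(\prod_{j\ne i}\Pi_j\Big)f_b-(k-1)\Big(\prod_j\Pi_j\Big)f_b$$
is a continuous extension to $\mathcal G^k$. It is antisymmetric in the first two variables, and for $|b|\le1$ its values and derivatives are bounded by $C$. It is linear in $b$. At any point it involves $\xi_b$ only at the ends of the edges carrying the first two particles, hence at most four coordinates of $b$.

Let $\chi$ equal $0$ on $(-\infty,h^2]$ and $1$ on $[1-h^2,\infty)$, and be affine in between. For $x$ within distance $w$ of an edge $e$, put $\pi(x)=e(\chi(\tau))$, where $\tau$ is the parameter of the orthogonal projection of $x$ onto the straight line containing $e$. By the separation in Step 2, in particular (5), two such tubes meet only within distance $Cmw/r\ll h^2$ of a common vertex. There both definitions give that vertex, so $\pi$ is well defined. Set
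$$\Theta_b(x)=\bar f_b(\pi x_1,\dots,\pi x_k)\prod_{i=1}^N\sqrt{\mu(x_i)}$$
when $x_1,\dots,x_k$ lie in the tubes and the other particles lie within $w$ of the points of $S$, in a fixed order. Set $\Theta_b=0$ otherwise. This function is $m^C$-Lipschitz and does not depend on $a$ or $\delta$.

If $q=2$, give the third particle spin down and all others spin up. Any two permutations of the resulting function agree up to sign or are nonzero on disjoint sets. A fixed multiple $\Psi_b$ of its antisymmetrization therefore has the same norm, density and energy. Taking for $b$ the standard basis vectors gives $\Psi_1,\dots,\Psi_m$ with the stated support and sparsity.

We evaluate $\mathcal Q_0(\Theta_b)$ for $b\in\Sigma_m$ using (8) and (9).

- The vertex tuples contribute the first sum in $Q(f_b)$, up to $O(r)$.
- On a line, the parameter is replaced by $\chi(\tau+O(w))=\tau+O(h^2)$, and the slope of $\chi$ is $1+O(h^2)$ on its middle part. In type $1$ the integrand vanishes unless $\tau\ge h^2/2$. There the short distance is $\tau(1+O(h^2))$ and the function is $O(\tau)$. So each line contributes its term of $Q(f_b)$, up to $O(m\eta h^2)$.
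- The other terms with exactly one particle on an edge vanish.
- The terms with at least two particles on edges have total weight $O(m^5\eta^2)$. Since $k\le3$, every pair in (9) then contains a particle on an edge. The Coulomb potential of $\int_0^1g_w(\cdot-e(\tau))\,d\tau$ is $O(\log m)$, so these terms contribute $O(m^5h^4\log m)$.

The same decomposition gives $\|\Theta_b\|_2^2=1+O(m^4\eta)$. By Lemma 4.3 and (10),
$$\langle\Psi_b,(H_N^v-E_0)\Psi_b\rangle=\kappa(a\cdot b)^2+O(m^6h^4).$$
Since $m^6h^4=O(\kappa m^{-3})$, this proves (iii). $\square$

### 4.3. Proofs of Section 3.3

The auxiliary letters of the preceding subsections are now reused. Put $\ell=\varepsilon^2$. Divide $\Lambda$ into congruent cubes $Q_j$ of side $h\le\ell^5$, where $h$ is comparable to a power of $\varepsilon$. Let $y(\rho)$ be the vector of masses of $\rho$ in these cubes. For $\rho\in K$ and a nonnegative measure $\rho'$ of mass $N$ on $\Lambda$,
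$$\|\rho-\rho'*g_\ell\|\le C\ell+C\ell^{-3}h^{-3/2}|y(\rho)-y(\rho')|. \tag{11}$$
Indeed, $|\rho-\rho*g_\ell|\le C\ell$, moving all mass to the centres of the cubes changes a convolution by at most $Ch\ell^{-4}$, and all supports lie in a fixed bounded set.

*Proof of Theorem 3.3.* We discretize, replace the lowest eigenvalue by a polynomial, and then unroll gradient descent. The last device is familiar from network approximation of elliptic equations [17].

*Discretization.* Let $\tau=\ell^8h^3$. Let $\Pi$ project onto the antisymmetric Dirichlet eigenfunctions of $-\Delta$ on $\Lambda^N$ with eigenvalue at most $\tau^{-3}$. Its rank is $D\le\varepsilon^{-C}$. For $v=\sum_ju_j\mathbf 1_{Q_j}$, let $H(u)$ be the real symmetric matrix of $\Pi H_N^v\Pi$, and let $e(u)$ be its lowest eigenvalue. By the minimax theorem,
$$G_0(y):=\max_u\Big[e(u)-u\cdot y-\frac\tau2|u|^2\Big]=\min_{\Gamma=\Pi\Gamma\Pi}\Big[\operatorname{Tr}H_N^0\Gamma+\frac{|y-y(\rho_\Gamma)|^2}{2\tau}\Big]\ge0,$$
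where $\Gamma$ runs over states.

Let $y=y(\rho)$ with $\rho\in K$. The maximizer is $u=(y(\rho_\Gamma)-y)/\tau$, so $|u|_\infty\le N/\tau$. Let $\Psi$ be a Dirichlet ground state of the corresponding $H_N^v$ on $\Lambda^N$, with energy $E$. Since $W$ is infinitesimally $\Delta$-bounded, $\|\Delta\Psi\|_2\le C/\tau$. Thus $\Psi^\perp=\Psi-\Pi\Psi$ satisfies $\|\Psi^\perp\|_2\le C\tau^2$ and $\|\nabla\Psi^\perp\|_2^2\le C\tau$, and
$$\langle\Pi\Psi,(H_N^v-E)\Pi\Psi\rangle=\langle\Psi^\perp,(H_N^v-E)\Psi^\perp\rangle\le C\tau .$$
Hence $e(u)\le E+C\tau\le F_{\rm L}(\rho)+u\cdot y+C\tau$. In particular $G_0(y)\le C$, so the minimizer satisfies $|y-y(\rho_\Gamma)|\le C\sqrt\tau$. Averaging translates of $\Gamma$ gives $F_{\rm L}(\rho_\Gamma*g_\ell)\le G_0(y)$. With (11) we obtain
$$F_{\rm L}^\varepsilon(\rho)-C\varepsilon^3\le G_0(y(\rho))\le F_{\rm L}(\rho)+C\tau. \tag{12}$$

*A convex polynomial.* Choose $J=\varepsilon^{-C}$ with $J\ge2\|H(u)\|$ whenever $|u|_\infty\le N/\tau$. Put $\theta=\varepsilon^2/D$, and let $n$ be the least even integer with $n\ge J/\theta$. Define
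$$P(u,\lambda)=\theta\operatorname{Tr}\Big(1+\frac{\lambda-H(u)}J\Big)^n+\frac\tau2|u|^2+\frac{\varepsilon^2\lambda^2}{J^2},\qquad G_1(y)=\max_{u,\lambda}\big[\lambda-u\cdot y-P(u,\lambda)\big].$$
Since $\theta(1+x/J)^n\ge\max\{x,0\}$, we have $G_1\le G_0$. Inserting the maximizer $u$ above and $\lambda=e(u)$ gives $G_1\ge G_0-2\varepsilon^2$ on $y(K)$. The function $G_1$ is convex, and $P$ is strongly convex with modulus $\varepsilon^C$.

*Gradient descent.* Let $|y|\le N+1$. On the convex set where $P-\lambda+u\cdot y\le1$, which contains the origin, both $|(u,\lambda)|$ and $P$ are at most $\varepsilon^{-C}$. So the powers of $1+(\lambda-H(u))/J$ up to the $n$th have norm at most $\varepsilon^{-C}$ there. The same bound follows for the derivatives of $P$ up to order four.

Run gradient descent for $P-\lambda+u\cdot y$ from the origin, with step size a sufficiently high power of $\varepsilon$. The iterates stay in this set, and the Jacobian of each step with respect to $(u,\lambda)$ has norm at most $1-\varepsilon^C$. Differentiate the recursion in $y$ once, twice and three times. Each time we obtain a linear recursion with this contraction factor, forced by terms already bounded by $\varepsilon^{-C}$.

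Let $G^{(j)}(y)$ be the value of $\lambda-u\cdot y-P$ after $j$ steps. It is a polynomial in $y$, computed with $j\varepsilon^{-C}$ multiplications. Uniformly in $j$,
$$|\nabla^3G^{(j)}|\le\varepsilon^{-C},\qquad|G^{(j)}-G_1|\le\zeta_j:=\varepsilon^{-C}(1-\varepsilon^C)^j .$$
Comparing second differences of step $t\le1$ with those of the convex function $G_1$ gives $\nabla^2G^{(j)}\ge-4\zeta_jt^{-2}-\varepsilon^{-C}t$ on $y(K)$. Choose first $t$ and then $j\le\varepsilon^{-C}$ so that this is at least $-\varepsilon^2$ and $\zeta_j\le\varepsilon^2$. On $y(K)$, the polynomial $G^{(j)}+4\varepsilon^2(1+|y|^2)$ is then positive, has a positive definite Hessian, and is within $C\varepsilon^2$ of $G_0$.

*Neurons.* A product is a difference of two squares. If $\sigma''(x_0)\ne0$, then
$$\frac{\sigma(x_0+tx)+\sigma(x_0-tx)-2\sigma(x_0)}{t^2\sigma''(x_0)}\longrightarrow x^2\quad\text{in }C^2_{\rm loc}\text{ as }t\to0 .$$
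So each multiplication can be replaced by four neurons, as in [15]. For small $t$ the three properties persist on the compact convex set $y(K)$. Composing with the bounded linear map $\rho\mapsto y(\rho)$ and using (12) finishes the proof. $\square$

*Proof of Theorem 3.4.* For a symmetric probability density $P$ on $\mathbb R^{3N}$ put
$$\mathcal J(P)=\int\frac{|\nabla P|^2}{4P}+\int WP .$$
By Cauchy–Schwarz, every state has energy at least $\mathcal J$ of its position distribution. The function $\sqrt P$ is a bosonic state. For $N\le q$ it becomes a fermionic state after multiplication by an antisymmetric spin function. In both cases, $F(\rho)$ is the infimum of $\mathcal J(P)$ over $P$ with density $\rho$.

Let $\bar g=g_\ell^{\otimes N}$. Convexity of the first term and Newton's theorem give $\mathcal J(P*\bar g)\le\mathcal J(P)$.

Let $p$ be any probability measure on $\Lambda^N$ and let $P=p*\bar g$. Hölder's inequality gives $|\nabla P|\le\varepsilon^{-C}P^{3/4}$. Replacing the denominator $4P$ by $4(P+\zeta)$ therefore changes $\mathcal J$ by at most $\varepsilon^{-C}\sqrt\zeta$. Take $\zeta$ to be a high power of $\varepsilon$, and write
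$$\frac{|\nabla P|^2}{4(P+\zeta)}=\max_{a\in\mathbb R^{3N}}\big[a\cdot\nabla P-|a|^2(P+\zeta)\big].$$
The maximizer satisfies $|a|\le\varepsilon^{-C}$. In this range the bracket is $\varepsilon^{-C}$-Lipschitz in $(x,a)$, and it is affine in $p$. Replace the integral by a Riemann sum and the maximum by a maximum over a grid. We obtain $\mathcal J'$ with
$$|\mathcal J'(p)-\mathcal J(p*\bar g)|\le\varepsilon^2\qquad\text{for all }p.$$
It is a linear term plus a sum of $\varepsilon^{-C}$ maxima of $\varepsilon^{-C}$ affine functions of $p$. Moving the mass of $p$ by distances $O(h)$ changes $\mathcal J'$ by at most $\varepsilon^{-C}h$. Choose $h$ so that this is at most $\varepsilon^2$.

Let $G(\rho)$ be the minimum of $\mathcal J'(p)$ over symmetric $p\ge0$ that are supported on tuples of cube centres and whose density has cube masses $y(\rho)$. This is a linear program of size $\varepsilon^{-C}$. For $\rho\in K$, moving a nearly optimal $P$ to the centres gives $G(\rho)\le F(\rho)+2\varepsilon^2$. Conversely, use the density of $p*\bar g$, with $p$ optimal, in the definition of $F^\varepsilon$. By (11), $F^\varepsilon(\rho)\le G(\rho)+\varepsilon^2+C\varepsilon^3$. This proves (2).

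For $N=1$ the constraints force $p=y(\rho)$. Then $\mathcal J'(y(\rho))$ is a sum of maxima of affine functionals, and hence an input-convex ReLU network with at most $\varepsilon^{-C}$ neurons. $\square$

## References

[1] B. Amos, L. Xu, and J. Z. Kolter. Input convex neural networks. In *Proceedings of the 34th International Conference on Machine Learning*, pages 146–155, 2017.

[2] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22:366–389, 1976.

[3] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.*, 40:756–772, 2015. Numbering as in arXiv:1204.0957.

[4] Y. Colin de Verdière. Construction de laplaciens dont une partie finie du spectre est donnée. *Ann. Sci. École Norm. Sup.*, 20:599–615, 1987.

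[5] M. A. Csirik, A. Laestadius, and M. Oster. Neural network approximation of regularized density functionals. Preprint.

[6] H. Fawzi and P. A. Parrilo. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571, 2013.

[7] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 62(2):17, 2015.

[8] L. Flatto, A. M. Odlyzko, and D. B. Wales. Random shuffles and group representations. *Ann. Probab.*, 13:154–178, 1985.

[9] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

[10] C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

[11] S. Kvaal, U. Ekström, A. M. Teale, and T. Helgaker. Differentiable but exact formulation of density-functional theory. *J. Chem. Phys.*, 140:18A518, 2014.

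[12] P. E. Lammert. Differentiability of Lieb functional in electronic density functional theory. *Int. J. Quantum Chem.*, 107:1943–1953, 2007.

[13] M. Lewin, E. H. Lieb, and R. Seiringer. Universal functionals in density functional theory. arXiv:1912.10424, 2019.

[14] E. H. Lieb. Density functionals for Coulomb systems. *Int. J. Quantum Chem.*, 24:243–277, 1983.

[15] H. W. Lin, M. Tegmark, and D. Rolnick. Why does deep and cheap learning work so well? *J. Stat. Phys.*, 168:1223–1247, 2017.

[16] K. Liu, J. Hu, and W. Peng. SOC-ICNN: From polyhedral to conic geometry for learning convex surrogate functions. arXiv:2604.22355, 2026.

[17] T. Marwah, Z. C. Lipton, and A. Risteski. Parametric complexity bounds for approximating PDEs with neural networks. In *Advances in Neural Information Processing Systems 34*, 2021.

[18] M. Penz and R. van Leeuwen. Geometry of degeneracy in potential and density space. *Quantum*, 7:918, 2023.

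[19] A. A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 106:385–390, 1992.

[20] N. Schuch and F. Verstraete. Computational complexity of interacting electrons and fundamental limitations of density functional theory. *Nature Physics*, 5:732–735, 2009.

[21] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43:441–466, 1991.
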